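# On the Objective Functions That Preserve the Structure of a Linear Multilevel Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson described the feasible region of a linear multilevel programming problem in which the objective function of each follower involves only his own variables. We allow arbitrary linear objective functions and determine exactly which of them preserve each part of this description on every polyhedron. The setting is the optimistic problem with a common, possibly unbounded, constraint polyhedron, with no coupling constraints, and with no follower's problem unbounded. Each answer is the absence of one pattern of disagreement among at most four planners. The first pattern decides whether the feasible region is always a union of faces and whether it is always connected; if it is absent, the region is contractible. The second decides whether a finite optimal value is always attained at an extreme point, provided that certain projections of the polyhedron contain no lines. The other two decide whether the region is always closed and whether solutions always exist. We also show that Benson's connectedness theorem fails for three levels in its original formulation, and we repair it under a recourse condition.

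**Key Words.** Multilevel programming, linear multilevel programming, faces of polyhedra, connectedness, dynamic consistency.

## 1. Introduction

In a hierarchical organization, planners act one after another, and each decision limits those that follow. A planner who is affected by later decisions must predict them before he acts. When all constraints and objective functions are linear, this leads to the linear multilevel programming problem. Its feasible region is defined by nested optimization problems, so the design of algorithms depends on knowing what this region can look like.

For two levels, the geometry was studied by Candler and Townsley (Ref. 1), Bialas and Karwan (Ref. 2), and Bard (Ref. 3). Bard (Ref. 4) considered bounded problems with more levels. Benson (Ref. 5) treated any number of levels and unbounded polyhedra. His structure theorem (Ref. 5, Theorems 3.2–3.4 and Corollary 3.2) asserts that the feasible region is a connected union of faces of the constraint polyhedron. It also asserts that a finite optimal value is attained, at an extreme point if the polyhedron contains no lines. He assumed that each follower has a unique response and is unconcerned with later variables.

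For general objective functions, these conclusions can fail. Ruan, Wang, Yamamoto, and Zhu (Ref. 6) showed that the feasible region need be neither connected nor composed of faces. Jeroslow (Ref. 7) and Sugishita and Carvalho (Ref. 8) showed that the decision version of the $n$-level problem is $\Sigma^p_{n-1}$-complete. The closest positive results that we know of are due to Sugishita and Carvalho (Ref. 9). Without coupling constraints, the feasible region is closed when $n\le3$. If the polyhedron is also bounded and nonempty, an optimal solution exists when $n\le 3$, and a feasible solution exists when $n\le4$. Their hardness results show that the last two bounds cannot be raised.

These guarantees restrict either the number of levels or, severely, the followers' objective functions. In this paper, we find the largest class of objective functions for which each conclusion holds on every polyhedron on which no follower's problem is unbounded. The number of levels is arbitrary, and responses need not be unique. The conditions can be checked by testing pairs of vectors for proportionality. Both Benson's class and the three bounds on $n$ appear as special cases. To our knowledge, the classification is new.

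Two underlying ideas come from economics. Agreement between an earlier and a later planner is the dynamic consistency of Strotz (Ref. 10). The observation that a discontinuous response can leave an earlier planner without an optimal decision is due to Peleg and Yaari (Ref. 11).

Section 2 contains the definitions. In Section 3, we state the classification and prove that its conditions are sufficient. Necessity is proved in Section 4. Section 5 treats the unbounded case. In Section 6, we return to Benson's formulation, in which a follower also ignores the constraints of later planners, and we correct his connectedness theorem.

## 2. Basic Definitions and Preliminaries

Let $n\ge2$. Planner $i$ controls $x^i\in R^{m_i}$, where $m_i\ge1$. Planner 1 is the leader, and the others are the followers. Write $x=(x^1,\dots,x^n)$ and $x^{<i}=(x^1,\dots,x^{i-1})$. Let
$$X=\{x\mid Bx\le b\}$$
be nonempty, and let
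$$D_i=\{x^{<i}\mid x\in X\},\qquad i=1,\dots,n+1 .$$
Thus, $D_1$ is a single point and $D_{n+1}=X$.

Planner $i$ maximizes the linear function $c_i$. We denote by $c_{ij}$ its part from level $j$ onward:
$$c_i(x)=\sum_{l=i}^n\langle a^{il},x^l\rangle,\qquad c_{ij}(x)=\sum_{l=j}^n\langle a^{il},x^l\rangle,\quad j>i .$$
Terms in $x^{<i}$ are constants for planner $i$ and are omitted. We put $c_{i,n+1}=c_{n+1}=0$ and $v_{n+1}=0$.

Let $F_{n+1}=X$. For $i=n,\dots,1$ and $y\in D_i$, define
$$v_i(y)=\sup\{c_i(z)\mid z\in F_{i+1},\ z^{<i}=y\},$$
$$F_i=\{x\in F_{i+1}\mid c_i(x)=v_i(x^{<i})\},$$
where $\sup\emptyset=-\infty$. Problem (P) has the feasible solution set $F=F_2$, the optimal value $\phi=v_1$, and the optimal solution set $F_1$. This is the optimistic problem without coupling constraints of Refs. 8 and 9.

We call $X$ *admissible* if $v_i(y)<+\infty$ for all $i\ge2$ and $y\in D_i$. Every nonempty polytope is admissible. Level $i$ is *solvable* if every $y\in D_i$ equals $x^{<i}$ for some $x\in F_i$. Level $n+1$ is always solvable.

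If $c_j=0$ for a follower $j$, then $F_j=F_{j+1}$, and his variables can be given to planner $j-1$ without changing the other sets $F_i$. We therefore assume that $c_2,\dots,c_n$ are nonzero.

For $1\le i<j\le n$, write

- $i\to j$ if $c_{ij}$ is not a nonnegative multiple of $c_j$;
- $i\Rightarrow j$ if $c_{ij}$ is not a real multiple of $c_j$.

Thus, $i\to j$ means that planner $i$ strictly dislikes some change in $(x^j,\dots,x^n)$ that planner $j$ strictly prefers. The stronger relation $i\Rightarrow j$ means that planner $i$ cares about some such change to which planner $j$ is indifferent. The four patterns are
$$\text{(P1)}\ \ j\to k,\qquad \text{(P2)}\ \ i\to j\to k,$$
$$\text{(P3)}\ \ i\Rightarrow j\to k,\qquad \text{(P4)}\ \ h\to i\Rightarrow j\to k .$$
The levels in a pattern need not be consecutive. A planner *heads* a pattern if he is its first member. He is *consistent* if he heads no (P1), and *stable* if he heads no (P3).

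To illustrate, suppose that each follower $i<n$ has an objective function of the form
$$c_i(x)=\langle a^{ii},x^i\rangle+\lambda_ic_{i+1}(x).$$
Benson's objective functions are those with all $\lambda_i=0$. The followers are all consistent exactly when they have this form with all $\lambda_i\ge0$. If the $\lambda_i$ have arbitrary signs, as in a max-min-max problem, then all followers are stable.

We will use three lemmas. The first follows at once from the definitions, since $c_{il}=\lambda c_l$ implies that $c_{ij}=\lambda c_{lj}$ for $j>l$.

**Lemma 2.1.** Let $i<l<j\le n$ and $c_{il}=\lambda c_l$. If $\lambda>0$, then $i\to j$ if and only if $l\to j$. If $\lambda\neq0$, then $i\Rightarrow j$ if and only if $l\Rightarrow j$.

A set is *semilinear* if it is a finite union of sets defined by finitely many weak or strict linear inequalities. By Fourier–Motzkin elimination, this class is closed under Boolean operations and linear maps. Hence, each $F_i$ is semilinear (see also Ref. 8), and so is the graph of $v_i$ when level $i$ is solvable. A closed semilinear set is a finite union of polyhedra, so its linear images are closed.

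**Lemma 2.2.** Let $i<k$, and let $C\subseteq D_k$ be a closed semilinear set whose projection on $x^{<i}$ is $D_i$. Let $g:C\to R$ be upper semicontinuous, with a semilinear graph. Suppose that
$$v(y)=\sup\{g(\eta)\mid \eta\in C,\ \eta^{<i}=y\}$$
is finite on $D_i$. Then, the supremum is always attained, and $v$ is upper semicontinuous.

**Proof.** The set $\{(\eta,t)\mid\eta\in C,\ t\le g(\eta)\}$ is closed and semilinear. Its image under $(\eta,t)\mapsto(\eta^{<i},t)$ is therefore closed. It follows that this image contains each point $(y,v(y))$ and equals the hypograph of $v$. □

Hoffman's theorem (Ref. 12) will be used in the following form. For each polyhedron $Z$ of pairs $(y,z)$, there is a constant $K$ with this property: if $(y,z)\in Z$ and $y'$ lies in the projection of $Z$, then $(y',z')\in Z$ for some $z'$ with $\|z'-z\|\le K\|y'-y\|$.

For $y\in D_i$, let
$$\omega_i(y)=\sup\{c_i(z)\mid z\in X,\ z^{<i}=y\},$$
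$$A_i(y)=\{z^i\mid z\in X,\ z^{<i}=y,\ c_i(z)=\omega_i(y)\}.$$
These describe the linear program that planner $i$ would solve if he also controlled all later variables.

**Lemma 2.3.** If $\omega_i$ is finite on $D_i$, then it is concave and Lipschitz continuous. Furthermore, the sets $A_i(y)$ are nonempty polyhedra, they vary Lipschitz continuously in the Hausdorff distance, and the graph of $A_i$ is closed and semilinear.

**Proof.** The linear program attains its finite value, and concavity is standard. Hoffman's theorem, applied to $X$, shows that $\omega_i$ is Lipschitz continuous. Apply it again to $\{(y,t,z)\mid z\in X,\ z^{<i}=y,\ c_i(z)=t\}$, with parameter $(y,t)=(y,\omega_i(y))$. This gives the Lipschitz continuity of $A_i$. The graph of $A_i$ is a projection of the closed semilinear set $\{z\in X\mid c_i(z)=\omega_i(z^{<i})\}$. □

## 3. Geometric Properties

Our main result is the following classification.

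**Theorem 3.1.** Fix the dimensions $m_i$ and the functions $c_1,\dots,c_n$, with $c_2,\dots,c_n$ nonzero.

(a) The following statements are equivalent:

- (i) no follower heads (P1);
- (ii) for every admissible $X$, $F$ is a union of faces of $X$;
- (iii) for every admissible $X$, $F$ is connected;
- (iv) for every admissible $X$, $F$ is a retract of $X$, and hence is contractible.

(b) No planner heads (P2) if and only if some extreme point of $X$ is an optimal solution whenever $X$ is admissible, $\phi<+\infty$, and none of $D_2,\dots,D_{n+1}$ contains a line.

(c) No follower heads (P3) if and only if $F$ is closed for every admissible $X$.

(d) No follower heads (P4) if and only if $F\ne\emptyset$ for every admissible $X$. No planner heads (P4) if and only if an optimal solution exists whenever $X$ is admissible and $\phi<+\infty$.

In each case, if the pattern is present, the corresponding property fails for a polytope of dimension at most four.

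The condition on lines in part (b) holds, for instance, if all variables are bounded below.

Benson's objective functions satisfy all of the conditions, since no arrow leaves a follower. The bounds on $n$ from Ref. 9 are recovered by counting. A follower can head (P3) only if $n\ge4$. A planner can head (P4) only if $n\ge4$, and a follower only if $n\ge5$.

In the rest of this section, $X$ is admissible, and we prove sufficiency. We begin with a single consistent planner.

**Lemma 3.1.** Let $j\ge2$. Suppose that planner $j$ is consistent and that all later levels are solvable. Then, level $j$ is solvable, $v_j=\omega_j$, and
$$F_j=\{x\in F_{j+1}\mid x^j\in A_j(x^{<j})\}.$$

**Proof.** We use downward induction on $j$. Write $c_{j,j+1}=\lambda c_{j+1}$, where $\lambda\ge0$, and $\lambda=0$ if $j=n$. We claim that
$$c_j(z)\le c_j(x)\quad\text{if } x\in F_{j+1},\ z\in X,\ z^{<j+1}=x^{<j+1}. \tag{1}$$
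If $\lambda=0$, equality holds. If $\lambda>0$, planner $j+1$ is consistent by Lemma 2.1. By induction,
$$c_{j+1}(x)=\omega_{j+1}(x^{<j+1})\ge c_{j+1}(z),$$
which gives (1).

Since level $j+1$ is solvable, every $z\in X$ has a corresponding $x$ in (1). Therefore, $v_j=\omega_j$, and this function is finite by admissibility. If $z$ attains $\omega_j(y)$, then (1) shows that every $x\in F_{j+1}$ with $x^{<j+1}=z^{<j+1}$ attains $v_j(y)$. This proves solvability and the inclusion $\supseteq$. The other inclusion follows from $v_j=\omega_j$. □

The first argument in the next proof is, in substance, that of Benson (Ref. 5, Theorem 3.1).

**Theorem 3.2.** If every follower is consistent, then $F$ is a union of faces of $X$ and a retract of $X$. If, in addition, $X$ contains no lines and $\phi<+\infty$, then some extreme point of $X$ is optimal.

**Proof.** By Lemma 3.1 and downward induction, $F$ is the set of zeros in $X$ of
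$$\sum_{i=2}^n\big[\omega_i(x^{<i})-c_i(x)\big].$$
This function is concave and nonnegative on $X$. If it vanishes at a relative interior point of a face, it vanishes on the whole face. Every point of $X$ lies in the relative interior of a face, so $F$ is a union of faces.

Lemma 3.1 also gives
$$F=\{x\in X\mid x^i\in A_i(x^{<i}),\ i=2,\dots,n\}.$$
For $x\in X$, put $\rho(x)^1=x^1$. For $i=2,\dots,n$ in turn, let $\rho(x)^i$ be the point of $A_i(\rho(x)^{<i})$ nearest to $x^i$. At each step, $\rho(x)^{<i+1}\in D_{i+1}$, so the construction can continue. It ends with $\rho(x)\in F$, and $\rho(x)=x$ for $x\in F$.

The nearest point of a closed convex set depends continuously on the given point and, in the Hausdorff distance, on the set. By Lemma 2.3, $\rho$ is continuous, so it is a retraction.

The last assertion follows by maximizing $c_1$ over each of the finitely many faces that make up $F$. □

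The value function of a stable planner need not be concave, but it is continuous. For the leader of a bilevel problem with varying right-hand side, continuity was proved in Ref. 9, Theorem 3.3.

**Lemma 3.2.** Let $i\ge2$. Suppose that planner $i$ is stable and that all later levels are solvable. Then, level $i$ is solvable and $v_i$ is continuous.

**Proof.** We use downward induction on $i$. Let $k$ be the smallest index in $\{i+1,\dots,n+1\}$ such that $c_{ik}=\lambda c_k$ for some real $\lambda$. If $k=n+1$, take $\lambda=0$.

Every $j$ with $i<j<k$ satisfies $i\Rightarrow j$, and is therefore consistent. If $\lambda\ne0$, planner $k$ is stable by Lemma 2.1, so $v_k$ is continuous by induction. Define
$$C=\{\eta\in D_k\mid \eta^j\in A_j(\eta^{<j}),\ i<j<k\},$$
$$g(\eta)=\sum_{j=i}^{k-1}\langle a^{ij},\eta^j\rangle+\lambda v_k(\eta).$$
By Lemmas 2.3 and 3.1, $C$ is closed and semilinear, and
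$$F_{i+1}=\{x\in F_k\mid x^{<k}\in C\}.$$
The function $g$ is continuous, and $c_i(x)=g(x^{<k})$ on $F_k$. Since levels $k$ and $i+1$ are solvable, $C$ projects onto $D_i$, and
$$v_i(y)=\sup\{g(\eta)\mid\eta\in C,\ \eta^{<i}=y\}.$$
By Lemma 2.2, $v_i$ is upper semicontinuous and the supremum is attained. A maximizer extends to a point of $F_k$, which then lies in $F_i$. Hence, level $i$ is solvable.

To prove lower semicontinuity, let $y_\nu\to y$ in $D_i$, and let $\eta$ be a maximizer for $y$. By Hoffman's theorem, there are points $(y_\nu,\eta_\nu^i)\in D_{i+1}$ with $\eta_\nu^i\to\eta^i$. By Lemma 2.3, we can extend them, one level at a time, to points $\eta_\nu\in C$ with $\eta_\nu\to\eta$. Therefore,
$$\liminf v_i(y_\nu)\ge\lim g(\eta_\nu)=v_i(y).\qquad\square$$

**Theorem 3.3.** If every follower is stable, then $F$ is closed.

**Proof.** By Lemma 3.2 and downward induction, $v_2,\dots,v_n$ are continuous. The set $F$ is defined in $X$ by the equations $c_i(x)=v_i(x^{<i})$, $i=2,\dots,n$. □

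An unstable planner may have a discontinuous value function. The next result shows that solutions still exist if no earlier planner disagrees with him.

**Theorem 3.4.** Suppose that none of the planners $h,\dots,n$ heads (P4). If $h=1$, suppose also that $\phi<+\infty$. Then, level $h$ is solvable and $v_h$ is upper semicontinuous.

**Proof.** By downward induction, the conclusions hold at all later levels. Let $l$ be the first unstable planner after $h$, or let $l=n+1$ if there is none. Since $h$ heads no (P4), we have $c_{hl}=\lambda c_l$ for some $\lambda\ge0$.

Let $h<i<l$, so that planner $i$ is stable. We claim that $c_{il}=0$. This is clear if $l=n+1$. Otherwise, $l\Rightarrow j\to k$ for some $j,k$. If $i\Rightarrow l$, then $i\Rightarrow l\to j$. If $c_{il}$ is a nonzero multiple of $c_l$, then $i\Rightarrow j\to k$ by Lemma 2.1. Both contradict stability, which proves the claim.

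Thus, these functions $c_i$ depend only on $x^{<l}$. By Lemma 3.2, the semilinear set
$$C=\{\eta\in D_l\mid c_i(\eta)=v_i(\eta^{<i}),\ h<i<l\}$$
is closed. Moreover, $F_{h+1}=\{x\in F_l\mid x^{<l}\in C\}$. On $F_l$, we have $c_h(x)=g(x^{<l})$, where
$$g(\eta)=\sum_{j=h}^{l-1}\langle a^{hj},\eta^j\rangle+\lambda v_l(\eta).$$
Since $\lambda\ge0$, $g$ is upper semicontinuous. Levels $l$ and $h+1$ are solvable, so Lemma 2.2 gives both conclusions, as in the proof of Lemma 3.2. □

Taking $h=2$ and $h=1$ gives sufficiency in Theorem 3.1(d). For example, a max-min-max problem of any depth over a nonempty polytope has an optimal solution.

We turn to the extreme point property. It can hold even when $F$ is not a union of faces.

**Theorem 3.5.** Suppose that no planner heads (P2), that $\phi<+\infty$, and that none of $D_2,\dots,D_{n+1}$ contains a line. Then, some extreme point of $X$ is an optimal solution.

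**Proof.** We use induction on $n$. If every follower is consistent, Theorem 3.2 applies; this includes the case $n=2$. Otherwise, let $l$ be the first inconsistent follower. Then, $2\le l<n$.

No planner heads (P4), so by Theorem 3.4 all levels are solvable and an optimal solution $x^*$ exists. No planner $i<l$ satisfies $i\to l$, since this would produce (P2). Hence, $c_{il}=\lambda_ic_l$, with $\lambda_i\ge0$. For $2\le i<l$, planner $i$ is consistent, so Lemma 2.1 forces $\lambda_i=0$. By Lemma 3.1,
$$F=\{x\in F_l\mid x^{<l}\in C\},$$
$$C=\{\eta\in D_l\mid c_i(\eta)=\omega_i(\eta^{<i}),\ 2\le i<l\}.$$
The concavity argument of Theorem 3.2 shows that $C$ is a union of faces of $D_l$. Let $Q_0\subseteq C$ be a face containing $(x^*)^{<l}$. We define a face $Q$ of $D_l$ and a linear function $c$ as follows.

- If $\lambda_1>0$, let $Q=Q_0$ and $c=c_1$.
- If $\lambda_1=0$, then $c_1$ depends only on $x^{<l}$. Since level $l$ is solvable, its maximum over $Q_0$ is $\phi$. This maximum is attained at an extreme point $\bar\eta$ of $Q_0$. Let $Q=\{\bar\eta\}$ and $c=c_l$.

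The set $X'=\{x\in X\mid x^{<l}\in Q\}$ is a face of $X$. Consider the problem over $X'$ in which a leader controls $(x^1,\dots,x^l)$, maximizes $c$, and is followed by planners $l+1,\dots,n$. It has fewer than $n$ levels and no pattern (P2). Passing to $X'$ does not change the problems of the remaining followers. Therefore, $X'$ is admissible and the new feasible solution set is $F_{l+1}\cap X'$. The relevant projections of $X'$ contain no lines.

In both cases, $c$ is the sum of a linear function of $x^{<l}$ and a positive multiple of $c_l$. Given $x\in F_{l+1}\cap X'$, choose $\bar x\in F_l$ with $\bar x^{<l}=x^{<l}$. Then, $\bar x\in F\cap X'$ and $c(\bar x)\ge c(x)$, with strict inequality unless $x\in F_l$. It follows that the new optimal value is $\phi$ in the first case and $v_l(\bar\eta)$ in the second. It also follows that every new optimal solution lies in $F\cap X'$.

By induction, one such solution $x$ is an extreme point of $X'$, and hence of $X$. In both cases, $c_1(x)=\phi$. □

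Thus, in the absence of (P2), a search over the extreme points of $X$ is justified for any number of levels.

To close this section, we show that the conclusions on faces and connectedness can fail only through multiple or missing responses. For bounded problems, conclusions of this kind go back to Bard (Ref. 4). Here, $X$ may be unbounded and the objective functions are arbitrary.

**Theorem 3.6.** Suppose that, for each $i\ge2$ and $y\in D_i$, exactly one point $\xi_i(y)\in F_i$ satisfies $\xi_i(y)^{<i}=y$. Then, $F$ is a union of faces of $X$ and is homeomorphic to the polyhedron $D_2$.

**Proof.** We show by downward induction that $\xi_i$ is continuous and that $F_i$ is a union of faces. This is clear for $i=n+1$, with $\xi_{n+1}$ the identity.

Assume it for $i+1$. Then, $v_i(y)$ is the maximum of the continuous function $c_i\circ\xi_{i+1}$ over the points of $D_{i+1}$ that extend $y$. Lemma 2.2 and Hoffman's theorem show that $v_i$ is continuous. Hence, $F_i$ is closed and is a finite union of polyhedra. The map $x\mapsto x^{<i}$ is injective on each of them. Therefore, $\xi_i$ is affine on each of finitely many polyhedra that cover $D_i$, and so it is continuous.

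Let $Q$ be a face of $X$, and let $x\in F_i\cap\operatorname{ri}Q$, where ri denotes relative interior. Then, $Q\subseteq F_{i+1}$. Take $x'\in\operatorname{ri}Q$ near $x$, and put $z'=\xi_i((x')^{<i})$. By continuity, every constraint active at $z'$ is active at $x$. The points $x$ and $x'$ have the same active constraints. Consequently, for small $\epsilon>0$, the point
$$z=x+\epsilon(z'-x')$$
lies in the smallest face containing $z'$, and this face is contained in $F_{i+1}$.

Since $z^{<i}=x^{<i}$, we have $c_i(z)\le c_i(x)$. Hence, $c_i(z')\le c_i(x')$, and so $x'\in F_i$. Thus, $F_i\cap\operatorname{ri}Q$ is both open and closed in $\operatorname{ri}Q$. Since $F_i$ is closed, $Q\subseteq F_i$. □

## 4. Necessity of the Conditions

The objective functions are now given, and we construct $X$. We say that a vector $e$ *starts at level* $i$ if $e^{<i}=0$ and $e^i\ne0$.

Each polytope below consists of points $\sum_\nu t_\nu e_\nu$, where the vectors $e_\nu$ start at distinct levels. Fixing $x^{<l}$ is then the same as fixing the coefficients of those vectors that start before level $l$. Thus, each coefficient is chosen by the planner at whose level its vector starts. Any other planner $l$ can only select among points of $F_{l+1}$ that share the same earlier coefficients. If there is one such point, he keeps it. If there are two, he keeps at least one.

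**Lemma 4.1.**

(a) If $j\to k$, some $w$ starting at level $k$ satisfies $c_k(w)>0>c_j(w)$.

(b) If $j\to k$, some $d$ starting at level $j$ satisfies $c_j(d)=0$. If also $i\Rightarrow j$, then $c_i(d)$ can be given any nonzero value.

(c) If $c_i\neq0$, then $c_i$ takes every nonzero value on the vectors starting at level $i$.

**Proof.** For (a), Farkas' lemma gives $w$ with $w^{<k}=0$ and $c_k(w)\ge0>c_{jk}(w)$. Since $c_k\ne0$, a small perturbation makes both inequalities strict and makes $w^k\ne0$.

For (b), let $L=\{d\mid d^{<j}=0,\ c_j(d)=0\}$. Since $c_{jk}\ne0$, any block $d^j$ can be completed to an element of $L$. Therefore, the equation $d^j=0$ defines a proper subspace of $L$. If $i\Rightarrow j$, the equation $c_i(d)=0$ also defines a proper subspace. Choose $d$ outside these subspaces, and scale it.

Part (c) follows by perturbation and scaling. □

For $-1\le r\le1$, let
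$$T(r)=\{(s,t)\mid 0\le s\le1,\ \ -2\le t\le\min(s,\,1-s-r)\}.$$
This set is defined by inequalities that are linear in $(r,s,t)$. It makes the response of planner $j$ jump at $r=0$.

**Lemma 4.2.** Let $j\to k$, and let $w$ and $d$ be as in Lemma 4.1. Suppose that the points of $X$ with a given value of $x^{<j}$ are
$$x_0+sd+tw,\qquad (s,t)\in T(r).$$
Then, those that belong to $F_j$ are
$$x_0\ \ \text{if } r<0,\qquad x_0\text{ and }x_0+d\ \ \text{if }r=0,\qquad x_0+d-rw\ \ \text{if }r>0.$$

**Proof.** Given $s$, planner $k$ chooses $t(s)=\min(s,1-s-r)$, because $c_k(w)>0$. This response is unique, so the planners between $j$ and $k$ keep it. Since $c_j(d)=0>c_j(w)$, planner $j$ minimizes $t(s)$. We have $t(0)=0$, $t(1)=-r$, and $t(s)>\min(0,-r)$ for $0<s<1$. The lemma follows. □

For a vector $f$ starting before level $j$, consider the polytope
$$X(f)=\{rf+sd+tw\mid -1\le r\le1,\ (s,t)\in T(r)\}.$$
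By Lemma 4.2, its set $F_j$ is the union of the disjoint segments
$$L^-=\{rf\mid-1\le r\le0\},\qquad L^+=\{rf+d-rw\mid0\le r\le1\}.$$
The equations $s=0$, $t=s$ define an edge of $X(f)$, and the equations $s=1$, $t=1-s-r$ define another. On both edges, $r$ ranges over $[-1,1]$. Thus, $L^-$ and $L^+$ are halves of edges, whose midpoints are $0$ and $d$, respectively.

**Proof of Necessity in Theorem 3.1(a).** Let $j\to k$, with $j\ge2$, and take $X=X(f)$, with $f$ starting at level 1. Planners $2,\dots,j-1$ can only select between $0$ and $d$. Hence, $F$ is $L^-\cup L^+$ with at most one of these two points removed.

The coefficient $s$ takes exactly the values 0 and 1 on $F$. Therefore, $F$ is disconnected and is not a retract of $X$. The points $-f/2$ and $f/2$ lie in the relative interior of the same edge, and only the first belongs to $F$. So, $F$ is not a union of faces. □

**Proof of Necessity in Theorem 3.1(b).** Let $i\to j\to k$. Keeping $j$ and $k$ fixed, take $i$ as large as possible. We choose $d$, and a vector $f$ starting at level $i$, so that $\alpha=c_i(f)$ and $\beta=c_i(d)$ satisfy
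$$\alpha>0,\qquad\beta\le0,\qquad\beta+\alpha-c_i(w)<0. \tag{2}$$
If $i\Rightarrow j$, take $\alpha=1$ and $\beta$ sufficiently negative. Otherwise, $c_{ij}$ is a negative multiple of $c_j$. Then, $\beta=0$ and $c_i(w)>0$, and we take $\alpha=c_i(w)/2$.

Let $X=X(f)$. If $i<l<j$, then $c_{lj}$ is a multiple of $c_j$ by the choice of $i$, so $c_l(d)=0$. Hence, $F_{i+1}=L^-\cup L^+$.

On $L^-$, we have $c_i=\alpha r$. On $L^+$, we have $c_i=\beta+r[\alpha-c_i(w)]$. By (2), both expressions are negative when $r\neq0$, and $0\in F_i\subseteq\{0,d\}$. Earlier planners can only select between these two points. Thus, optimal solutions exist, and each is the midpoint of an edge of $X$. □

**Proof of Necessity in Theorem 3.1(c).** Let $i\Rightarrow j\to k$, with $i\ge2$. Choose $d$ with $c_i(d)\ne0$, and take $X=X(f)$, with $f$ starting at level 1. The points $0$ and $d$ agree before level $i$ and have different values of $c_i$, so they do not both belong to $F$. All other points of $L^-\cup L^+$ do belong to $F$. Therefore, $F$ is not closed. □

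**Proof of Necessity in Theorem 3.1(d).** Let $h$ be the last planner who heads (P4), and let $h\to i\Rightarrow j\to k$. By Lemma 4.1, there are vectors $f,z,d,w$, starting at levels $h,i,j,k$, respectively, such that
$$c_h(f)<0,\qquad c_h(z)<0<c_i(z)<c_i(d),$$
$$c_j(d)=0,\qquad c_j(w)<0<c_k(w).$$
The vector $e=z-d$ starts at level $i$, and $c_i(e)<0$. Let
$$X=\{qf+pe+sd+tw\mid 0\le q\le1,\ 0\le p\le1,\ (s,t)\in T((p-1-q)/2)\}.$$
Here, $r=(p-1-q)/2$ lies in $[-1,0]$ and vanishes only when $(q,p)=(0,1)$. By Lemma 4.2,
$$F_j=\{qf+pe\mid 0\le q\le1,\ 0\le p\le1\}\cup\{z\}.$$

The planners between $i$ and $j$ can only select between $e$ and $z=e+d$. We show that they keep $z$. Let $i<l<j$. If $l\Rightarrow j$ does not hold, then $c_l(d)=0$. If it does hold, then $i\to l$ is impossible, because planner $i$ would head (P4). In that case, $c_{il}=\lambda c_l$ with $\lambda\ge0$, and $c_i(d)>0$ gives $c_l(d)>0$. In either case, $c_l(z)\ge c_l(e)$. Hence, $F_{i+1}$ contains every point of $F_j$ except possibly $e$.

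If $q>0$, planner $i$ chooses $p=0$, since $c_i(e)<0$. If $q=0$, he chooses the point $z$, since $c_i(z)>0$. These responses are unique, so
$$F_{h+1}=F_i=\{qf\mid0<q\le1\}\cup\{z\}.$$
On this set, $c_h$ is negative and has supremum zero. Since $x^{<h}=0$ throughout $X$, it follows that $F_h=\emptyset$. Thus, no optimal solution exists. If some follower heads (P4), then $h\ge2$, and $F=\emptyset$. □

Together with Theorems 3.2–3.5, these constructions complete the proof of Theorem 3.1.

## 5. Unbounded Case

Benson characterized unboundedness by a family of linear programs (Ref. 5, Theorem 4.3). In this section, we obtain such a characterization for all objective functions without the pattern (P2).

Let $B^l$ be the block of columns of $B$ that multiplies $x^l$. Put
$$J_i=\{j\mid i\to j\},\qquad U_j=\{u\ge0\mid u^TB^l=(a^{jl})^T,\ l=j,\dots,n\}.$$

**Theorem 5.1.** Suppose that $X$ is admissible and that no planner heads (P2). For each choice of extreme points $u^j$ of $U_j$, $j\in J_1$, consider the linear program
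$$\max\ c_1(x),\qquad\text{s.t.}\quad x\in X,\quad\langle u^j,b-Bx\rangle=0,\ \ j\in J_1. \tag{3}$$
Then, $\phi$ is the largest of the optimal values of these programs. In particular, $\phi=+\infty$ if and only if one of them is unbounded.

**Proof.** Levels $2,\dots,n$ are solvable by Theorem 3.4. Every member of $J_i$ is consistent, so $v_j=\omega_j$ for $j\in J_i$. Define
$$G_i=\{x\in X\mid c_j(x)=\omega_j(x^{<j}),\ j\in J_i\}.$$
Then, $F_{i+1}\subseteq G_i$. We show by downward induction that, for each $z\in G_i$, some $x\in F_{i+1}$ satisfies $x^{<i+1}=z^{<i+1}$ and $c_i(x)\ge c_i(z)$.

If $J_i$ contains all later planners, take $x=z$. Otherwise, let $l$ be the first planner after $i$ who is not in $J_i$. Choose $x\in F_l$ with $x^{<l}=z^{<l}$. For $i\le j<l$, we have $c_{jl}=\lambda_jc_l$, with $\lambda_j\ge0$. This holds for $j=i$ by the choice of $l$, and for $j>i$ by consistency.

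Suppose that some $\lambda_j$ is positive. Lemma 2.1 gives $J_l\subseteq J_i$ if $j=i$, and $J_l=\emptyset$ if $j>i$. In either case, $z\in G_l$, and induction gives
$$c_l(z)\le v_l(z^{<l})=c_l(x).$$
Therefore, whether or not some $\lambda_j$ is positive,
$$c_j(x)\ge c_j(z),\qquad i\le j<l.$$
For $i<j<l$, the right side equals $\omega_j(x^{<j})$, so equality holds. Hence, $x\in F_{i+1}$, and the induction is complete.

Taking $i=1$ shows that $\phi$ is the supremum of $c_1$ over $G_1$. By complementary slackness, a point $x\in X$ satisfies $c_j(x)=\omega_j(x^{<j})$ if and only if $\langle u,b-Bx\rangle=0$ for some extreme point $u$ of $U_j$. Thus, $G_1$ is the union of the feasible sets of the programs (3). □

For rational data satisfying these hypotheses, the inequality $\phi\ge t$ has a certificate that can be checked in polynomial time, for any number of levels. It consists of the extreme points $u^j$.

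If $X$ is also compact, the proof shows that $\phi$ is the largest $t$ for which the concave minimization problem
$$\min\sum_{j\in J_1}\big[\omega_j(x^{<j})-c_j(x)\big],\qquad\text{s.t.}\quad x\in X,\quad c_1(x)\ge t,$$
has optimal value zero. This is the counterpart of Ref. 5, Theorem 5.1(a).

## 6. Relationship to Benson's Formulation

In Ref. 5, $X$ is defined by $n$ blocks of constraints,
$$B^{i1}x^1+\cdots+B^{ii}x^i\le b^i,\qquad i=1,\dots,n.$$
Follower $i$ maximizes $\langle a^{ii},x^i\rangle$ subject to block $i$ alone. He does not ask whether the later blocks can then be satisfied. Let $\hat F$ be the set of $x\in X$ such that each $x^i$, $i\ge2$, solves this linear program. We assume, as Benson did, that each such program has an optimal solution whenever it is feasible. We do not assume uniqueness.

Theorem 3.3 of Ref. 5 asserts that $\hat F$ is connected. This is false for three levels.

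**Example 6.1.** Let each planner control one variable, and let the three blocks be
$$-1\le x_1\le1;\qquad x_1\le x_2,\ \ -x_1\le x_2,\ \ x_2\le1;\qquad 0\le x_3\le2x_2-1 .$$
Planner 2 maximizes $-x_2$, and planner 3 maximizes $x_3$. Both have unique responses whenever their programs are feasible. However,
$$\hat F=\{(x_1,\ |x_1|,\ 2|x_1|-1)\mid 1/2\le|x_1|\le1\},$$
which consists of two disjoint segments.

The third block acts as a coupling constraint, and such constraints are known to be able to disconnect bilevel feasible regions (see Ref. 9). The proof in Ref. 5 writes $\hat F$ as a union of convex sets $M(u)$ indexed by dual solutions, but these sets can be empty. In the example, the multipliers $(1/2,1/2,0)$ for the second block force $x_1=x_2=0$, which violates the third block.

We say that the blocks have *recourse* if, for $i=3,\dots,n$, every $x^{<i}$ that satisfies the first $i-1$ blocks can be extended to satisfy block $i$. This condition is vacuous when $n=2$.

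**Theorem 6.1.** If the blocks have recourse, then $\hat F$ is a union of faces of $X$ and a retract of $X$. In particular, it is contractible.

**Proof.** Let $c_i(x)=\langle a^{ii},x^i\rangle$ for $i\ge2$, and let $y\in D_i$. By recourse, every $x^i$ that satisfies block $i$ together with $y$ extends to a point of $X$. Therefore, $\omega_i(y)$ is the finite optimal value of the linear program of follower $i$. Since $v_i\le\omega_i$, $X$ is admissible. All followers are consistent, so Lemma 3.1 gives $\hat F=F$. The result follows from Theorem 3.2. □

Benson's results on faces and extreme points remain valid without recourse, and they too follow from Theorem 3.2. Give each follower $i$ a new variable $\sigma_i\ge0$, add $\sigma_i$ to each right-hand side in block $i$, and subtract $M\sigma_i$ from his objective function. Take $M>0$ larger than the $\ell_1$-norm of every extreme point of every follower's original dual feasible set. The new blocks have recourse. By linear programming duality, the followers' new programs have optimal solutions, and $\hat F\times\{0\}$ is the part of the new feasible region that lies in the face $\sigma=0$. Hence, $\hat F$ is a union of faces of $X$. If $X$ contains no lines, a finite optimal value is therefore attained at an extreme point.
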